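# A Short Proof of Asymptotic Optimality for Penalized Quantile Model Averaging under Conditional Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Bao, Cai, Sun and Wang asserts that their penalized weights for averaging quantile regressions are asymptotically optimal in Kullback-Leibler loss for strongly mixing data. This paper gives a short, elementary proof of that conclusion when strong mixing is taken conditionally on the current covariates and the regularity bounds are taken in the uniform form used in the original proof. The argument covers the whole tick-exponential family and keeps the original rates for mixing, dimensions and penalties. Some change of hypothesis is unavoidable, because the theorem as printed is false. Our counterexample mixes faster than any polynomial rate. It uses a non-Laplace member of the family, with pseudo-true values on the boundary of a compact parameter set.

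**Keywords:** Asymptotic optimality; Kullback-Leibler loss; Model averaging; Quantile regression; Strong mixing

**JEL Classification:** C22, C52.

## 1 Introduction

Conditional quantiles describe features of a response, such as tail risk, that a conditional mean leaves out. They are usually estimated with the check loss of Koenker and Bassett (1978), which Komunjer (2005) embedded in the tick-exponential family of quasi-likelihoods. When several sets of regressors are plausible, the fitted models can be averaged. Following Li (1987) and Hansen (2007), a weight choice is called asymptotically optimal if its loss, divided by the smallest loss over all weights, tends to one.

For quantile regression with independent data, results of this kind were obtained by Lu and Su (2015) and Wang et al. (2023). Gu et al. (2025) treated the excess check loss for independent data with sixteen moments, and Yu et al. (2026) gave finite sample bounds for independent data with sub-Gaussian covariates. Yu et al. (2024) allowed dependence in a cross-validation framework; their optimality result for a fixed number of models assumes equicontinuity of the normalized criterion. The work closest to ours is Bao, Cai, Sun and Wang (n.d.), hereafter BCSW. Their Theorem 1 asserts optimality in Kullback-Leibler (KL) loss for strongly mixing data and a diverging number of models.

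The difficulty in that theorem is to control the sampling error of the criterion at all weights at once. BCSW apply two central limit theorems at a single weight, in their (C.8) and (C.10), and then use the resulting bounds under a supremum. We show that this step cannot be repaired under the printed assumptions, since the conclusion itself can fail. **Accordingly, this paper does not prove the printed statement. It refutes that statement and proves the same conclusion with the mixing coefficient conditioned on the current covariates.** The conditional version holds for dynamically complete models. It also holds, at the original mixing rate, for absolutely regular data and for strongly mixing data with exogenous regressors.

The proof is short for two reasons. First, the sampling error is an integral of centered indicators in which the parameter appears only as a limit of integration. One bound on the integrand therefore handles the dependence for every parameter. Second, the squared increments of the remaining martingales are controlled by the KL loss itself, so a crude grid suffices. Apart from elementary inequalities, only the ergodic theorem and Hoeffding's lemma are needed. There is no central limit theorem, coupling, chaining or equicontinuity argument, and the martingale projection conditions of BCSW are dropped.

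Several ingredients are known. The integral form of the check loss appears in Knight (1998) and Ehm et al. (2016). Splitting a dependent sum into interleaved martingales is used by Agarwal and Duchi (2013), and offsetting noise by a quadratic term is the idea of Liang et al. (2015). The final comparison of criterion and loss is the standard one of Li (1987) and Zhang et al. (2016). Prakasa Rao (2009) studied a different notion of conditional mixing, with a fixed conditioning field. Our counterexample conceals information in random subspaces, a device familiar from cryptography (Brakerski et al., 2010).

Section 2 sets out the estimator, Section 3 states the optimality theorem, Section 4 presents the counterexample, and Section 5 concludes. Appendix A contains the proof of optimality. Appendix B verifies the counterexample and is not needed for that proof.

## 2 Model Averaging Estimation

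### 2.1 Model Framework

Consider a stationary sequence $\{y_i,\mathbf x_i\}_{i\in\mathbb Z}$, observed for $1\le i\le n$, where $y_i$ is scalar and $\mathbf x_i$ has countably many coordinates. Given $\mathbf x_i$, the response has density $f_0(\cdot|\mathbf x_i)$ and $\tau$th quantile $\mu_i$, with $\tau\in(0,1)$ fixed. The working density is tick-exponential:
$$
f(y,\eta)=\exp\{-(1-\tau)[a(\eta)-b(y)]\mathbf 1(y\le\eta)+\tau[a(\eta)-c(y)]\mathbf 1(y>\eta)\}. \tag{1}
$$
Here $a$ is continuously differentiable, $b$ and $c$ are continuous, and $f(\cdot,\eta)$ has mass $\tau$ below $\eta$ and mass $1-\tau$ above it. The mass conditions say that
$$
\int_{-\infty}^\eta e^{(1-\tau)b(y)}dy=\tau e^{(1-\tau)a(\eta)},\qquad \int_\eta^\infty e^{-\tau c(y)}dy=(1-\tau)e^{-\tau a(\eta)}.
$$
Differentiating them shows that $a'>0$ and
$$
f(y,\eta)=\tau(1-\tau)a'(y)\exp\{-\rho_\tau(a(y)-a(\eta))\},\qquad \rho_\tau(t)=t\{\tau-\mathbf 1(t\le0)\}. \tag{2}
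$$

There are $M$ candidate models, which together use $p$ regressors, and both numbers may grow with $n$. For $\theta\in\mathbb R^p$, the product $\mathbf x_i'\theta$ involves only these regressors. Model $m$ has $k_m$ regressors, a quasi-maximum likelihood estimator $\widehat\theta^{(m)}$ and a nonrandom pseudo-true value $\theta^{*(m)}$, both padded with zeros to length $p$. For $\mathbf w\in\mathcal W=[0,1]^M$, put
$$
\widehat\theta(\mathbf w)=\sum_{m=1}^Mw_m\widehat\theta^{(m)},\qquad \theta^*(\mathbf w)=\sum_{m=1}^Mw_m\theta^{*(m)}.
$$

### 2.2 Weight Choice Criterion

The weight $\widehat{\mathbf w}$ of BCSW minimizes over $\mathcal W$ the criterion
$$
G_n(\mathbf w)=-\sum_{i=1}^n\ln f(y_i,\mathbf x_i'\widehat\theta(\mathbf w))+P_n(\mathbf w), \tag{3}
$$
where $P_n(\mathbf w)=\lambda_{n,1}\sum_mw_mk_m+\sum_{j=1}^pp_{\lambda_{n,2}}(|\widehat\theta_j(\mathbf w)|)$. The loss is defined through
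$$
K(\theta)=\sum_{i=1}^n\int f_0(y|\mathbf x_i)\ln\frac{f_0(y|\mathbf x_i)}{f(y,\mathbf x_i'\theta)}\,dy.
$$
Write $\mathrm{KL}(\mathbf w)=K(\widehat\theta(\mathbf w))$ and $\zeta_n=\inf_{\mathbf w\in\mathcal W}K(\theta^*(\mathbf w))$.

We measure both the response and the fit from the true quantile:
$$
v_i=a(y_i)-a(\mu_i),\qquad \Delta_i(\theta)=a(\mathbf x_i'\theta)-a(\mu_i),\qquad F_i(t)=P(v_i\le t|\mathbf x_i).
$$
Let $\kappa_i\ge0$ be the $i$th term of $K$ with $\mu_i$ in place of $\mathbf x_i'\theta$. Since
$$
\rho_\tau(v-\Delta)-\rho_\tau(v)=\int_0^\Delta\{\mathbf 1(v\le t)-\tau\}dt,
$$
formula (2) gives
$$
K(\theta)=\sum_{i=1}^n\kappa_i+\sum_{i=1}^n\int_0^{\Delta_i(\theta)}\{F_i(t)-\tau\}dt. \tag{4}
$$
Each integral is nonnegative because $F_i(0)=\tau$. In the same way, for some $C_n$ that does not depend on $\mathbf w$,
$$
G_n(\mathbf w)=C_n+\mathrm{KL}(\mathbf w)+Z(\widehat\theta(\mathbf w))+P_n(\mathbf w)-P_n(\mathbf 0), \tag{5}
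$$
where the sampling error is
$$
Z(\theta)=\sum_{i=1}^n\int_0^{\Delta_i(\theta)}\{\mathbf 1(v_i\le t)-F_i(t)\}dt.
$$

## 3 Asymptotic Theories

Let $\mathscr F_i=\sigma\{(y_j,\mathbf x_j):j\le i\}$, and let $\alpha_k$ be the usual strong mixing coefficient of the data. The conditional coefficient that we use is
$$
\widetilde\alpha_k=\sup_t\mathbb E\big|P(v_k\le t|\mathbf x_k,\mathscr F_0)-P(v_k\le t|\mathbf x_k)\big|. \tag{6}
$$
If $\mathbf x_k$ were deleted from both conditions, this quantity would be at most $2\alpha_k$.

**Assumption 1.** *(i) The data are stationary and ergodic, and $\widetilde\alpha_k=O(k^{-\gamma})$ for some $\gamma>1$. (ii) $\mathbb E\,\mathrm{KL}(\mathbf 0)<\infty$.*

**Assumption 2.** *(i) $\sum_{i=1}^n\mathbb E[\|\partial\ln f(y_i,\mathbf x_i'\theta)/\partial\theta\|\,|\,\mathbf x_i]=O_p(n)$, uniformly over $\theta$ on the segments joining $\widehat\theta(\mathbf w)$ and $\theta^*(\mathbf w)$, $\mathbf w\in\mathcal W$. (ii) $\sum_m\|\widehat\theta^{(m)}-\theta^{*(m)}\|=O_p(M\sqrt{p/n})$ and $\max_m\|\theta^{*(m)}\|=O(\sqrt p)$.*

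**Assumption 3.** *$M^2np\,\zeta_n^{-2}\overset{p}{\to}0$.*

**Assumption 4.** *$\lambda_{n,1}=O(\sqrt{n/p})$, and $p_{\lambda_{n,2}}$ has Lipschitz constant $O(\sqrt{n/p})$ on the range of the $|\widehat\theta_j(\mathbf w)|$.*

**Remark 1** (Discussions of Assumptions). BCSW require $\alpha_k$ to have size $-r_0/(r_0-2)$ for some $r_0>2$. This amounts to Assumption 1(i) with $\alpha_k$ in place of $\widetilde\alpha_k$. Assumption 1(ii) holds when $\ln f(y_1,0)$ and $\ln f_0(y_1|\mathbf x_1)$ are integrable. BCSW assume a finite variance for the former and center their criterion by the expectation of the latter.

Assumption 2 is the uniform form in which their proof uses their Assumption 2, their hypothesis (8) and the size of the coefficients; see their (C.6), (C.5) and (C.14). The estimation rate is thus a hypothesis here, as it is in their Theorem 1. Assumptions 3 and 4 are their rate conditions, without the restriction on the second derivative of the penalty.

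**Remark 2** (Sufficient conditions). The coefficient (6) is easily bounded in three standard settings.

(a) *Dynamic completeness.* If $y_i$ is independent of $\mathscr F_{i-1}$ given $\mathbf x_i$, then $\widetilde\alpha_k=0$. This covers the simulation designs of BCSW.

(b) *Absolute regularity.* Let $\beta_k$ be the $\beta$-mixing coefficient. The expectation in (6) equals $\mathbb E[s\{\mathbf 1(v_k\le t)-F_k(t)\}]$ for a sign $s$ determined by $\mathbf x_k$ and $\mathscr F_0$. The integrand is bounded by one, and it has mean zero under the product of the laws of $(y_k,\mathbf x_k)$ and the past. Hence $\widetilde\alpha_k\le2\beta_k$.

(c) *Exogenous regressors.* Suppose the sequence of ranks $U_i=F_i(v_i)$ is independent of the sequence $\{\mathbf x_i\}$, as in a location-scale model whose error process is independent of the regressors. Conditioning on $\mathbf x_k$ gives
$$
\widetilde\alpha_k\le\sup_{0\le u\le1}\mathbb E\big|P(U_k\le u|U_j,\,j\le0)-u\big|\le2\alpha_k.
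$$
In this case the mixing condition of BCSW suffices unchanged.

The first lemma records two quantities that the loss dominates.

**Lemma 1.** *Under Assumptions 1 and 3, there is a constant $C$ such that, with probability tending to one,*
$$
\sum_{i=1}^n\min\{\Delta_i(\theta)^2,1\}\le CK(\theta)\quad\text{for all }\theta.
$$
*Moreover, $n\mathbb E(|v_1|-n^\epsilon)_+=o_p(\zeta_n)$ for each $\epsilon>0$.*

The second lemma controls the sampling error on the grid $\mathcal S=\{\theta^*(\mathbf w):\mathbf w\in\{0,1/n,\dots,1\}^M\}$.

**Lemma 2.** *Under Assumptions 1 and 3, $\max_{\theta\in\mathcal S}|Z(\theta)|/K(\theta)\overset{p}{\to}0$.*

Rounding to the grid then gives the main result. All three proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1-4, for any tick-exponential density,*
$$
\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\overset{p}{\to}1.
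$$

## 4 Failure under Unconditional Strong Mixing

This section shows that $\widetilde\alpha_k$ cannot be replaced by $\alpha_k$ in Theorem 1. We start from a sequence of binary vectors that mixes rapidly, yet obeys a common parity constraint for a long time.

**Lemma 3.** *Let $L\ge2$ be an integer and $d=(L+1)L^4$. There is a stationary sequence $\{\xi_i^L\}$, with each term uniform on $\{0,1\}^d\setminus\{0\}$, that has the following properties.*

*(i) Its strong mixing coefficient at lag $k\ge1$ is at most $\min\{2L\,2^{-L^2/2},\ \exp(-k2^{-L})\}$.*

*(ii) With probability at least $1-n2^{1-L}$, some nonzero $u\in\{0,1\}^d$ makes $u'\xi_i^L$ even for all $1\le i\le n$.*

Take $\tau=1/2$ and $a(\eta)=\eta+\mathrm{sgn}(\eta)|\eta|^{3/2}$ in (2). Since $a'$ is continuous and $a'\ge1$, this density belongs to the family (1). Let the following sequences be mutually independent:

- i.i.d. $\mu_i$, uniform on $\{0,1\}$;
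- i.i.d. $v_i$, with density $e^{-|t|/2}/4$;
- for each $L\ge2$, the sequence $\{\xi_i^L\}$ and an i.i.d. sequence $\{\widetilde\xi_i^L\}$ with the same marginal law.

Define $y_i$ by $a(y_i)=a(\mu_i)+v_i$. Put $z_i^L=\xi_i^L$ if $v_i<0$, and $z_i^L=\widetilde\xi_i^L$ otherwise.

At sample size $n\ge2$, set $L=\lceil2\log_2n\rceil$, $M=p=2(d+1)$ and $\delta=n^{-1/5}$. Thus $M$ has order $(\ln n)^5$. With $z_{i0}^L=1$, the regressors are
$$
x_{i,j\pm}=M^{-1}(1-\delta)\mu_i\pm M^{-2}(1-\mu_i)z_{ij}^L,\qquad 0\le j\le d. \tag{7}
$$
The vector $\mathbf x_i$ lists $\mu_i$ and the regressors (7) for every sample size, so the process does not depend on $n$. Each candidate model has one regressor, with its coefficient in $[-1,1]$. We use the LASSO penalty with any $\lambda_{n,1},\lambda_{n,2}=O(\sqrt{n/p})$, including zero.

**Theorem 2.** *In this design, $\alpha_k=O(k^{-r})$ for every $r>0$. Assumptions 1-4 and hypothesis (8) of BCSW hold, as do Assumptions 1(ii) and 2-4 above. Nevertheless,*
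$$
\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\overset{p}{\to}\infty.
$$

**Remark 3.** The pseudo-true coefficients in this design lie at the endpoint $1$. Theorem 1 of BCSW permits this, because it assumes their (8) directly. They use interiority only as one of the sufficient conditions for (8). We do not settle whether unconditional strong mixing suffices for interior pseudo-true values, or for the asymmetric Laplace density.

## 5 Conclusion

The penalized weights of BCSW are asymptotically optimal under conditional strong mixing and the uniform regularity bounds of Section 3. The proof rests on the identity (5), one exponential bound on a grid, and one rounding step. Unconditional strong mixing does not suffice for the full tick-exponential family with boundary pseudo-true values, even in polylogarithmic dimension. The two cases in Remark 3 are left open.

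## References

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587.

Bao, H., Cai, Z., Sun, Y., and Wang, S. (n.d.). Penalized model averaging for high dimensional quantile regressions. Manuscript.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144.

Brakerski, Z., Kalai, Y. T., Katz, J., and Vaikuntanathan, V. (2010). Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage. In *Proceedings of FOCS 2010*.

Brouwer, A. E., Cohen, A. M., and Neumaier, A. (1989). *Distance-Regular Graphs*. Springer.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society: Series B*, 78(3):505–562.

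Gu, D., Liu, Q., and Zhang, X. (2025). Model averaging under flexible loss functions. arXiv:2501.09924.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75(4):1175–1189.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26(2):755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46(1):33–50.

Komunjer, I. (2005). Quasi-maximum likelihood estimation for conditional quantiles. *Journal of Econometrics*, 128(1):137–164.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics*, 15(3):958–975.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of COLT 2015*.

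Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics*, 188(1):40–58.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability*, 3(5):829–839.

Prakasa Rao, B. L. S. (2009). Conditional independence, conditional mixing and conditional association. *Annals of the Institute of Statistical Mathematics*, 61(2):441–460.

Wang, M., Zhang, X., Wan, A. T. K., You, K., and Zou, G. (2023). Jackknife model averaging for high-dimensional quantile regression. *Biometrics*, 79(1):178–189.

Yu, D., Li, W., and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., Zhang, X., and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111(516):1775–1790.

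## Appendix A

We use Hoeffding's (1963) lemma in the following form: if $\mathbb EY=0$ and $|Y|\le B$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2B^2/2}$ for all real $\lambda$.

**Proof of Lemma 1.** Suppose first that $\mathbb E\kappa_1=0$. Then $f_0(\cdot|\mathbf x_i)=f(\cdot,\mu_i)$, so by (2) the conditional density of $v_i$ is $\tau(1-\tau)e^{-\rho_\tau(t)}$. This density is bounded below on $[-1,1]$, and (4) gives the first claim. Its exponential tails give the second, since $\zeta_n\overset{p}{\to}\infty$.

Suppose now that $\mathbb E\kappa_1>0$. This mean is finite by (4) and Assumption 1(ii). By (4) and the ergodic theorem, $\inf_\theta K(\theta)\ge n\mathbb E\kappa_1/2$ with probability tending to one. This gives the first claim and reduces the second to $\mathbb E|v_1|<\infty$. For $0<s<\min(\tau,1-\tau)$, Jensen's inequality yields
$$
s\mathbb E|v_1|-\mathbb E\kappa_1\le\ln\mathbb E\Big[e^{s|v_1|}\frac{f(y_1,\mu_1)}{f_0(y_1|\mathbf x_1)}\Big]\le\ln\int\tau(1-\tau)e^{s|t|-\rho_\tau(t)}dt<\infty.\qquad\square
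$$

**Proof of Lemma 2.** Put
$$
\epsilon=\frac{\gamma-1}{2+8\gamma},\qquad T=n^\epsilon,\qquad \lambda=T^{-3},\qquad q=\lceil n^{1/2-4\epsilon}\rceil.
$$
Then $\epsilon<1/8$, and both $nT\widetilde\alpha_q$ and $q\lambda^{-1}\ln n$ are $O(\sqrt n)$.

Let $\bar\Delta_i(\theta)$ be $\Delta_i(\theta)$ clipped to $[-T,T]$. Let $H_i(t)=P(v_i\le t|\mathbf x_i,\mathscr F_{i-q})$, and define
$$
Y_i(\theta)=\int_0^{\bar\Delta_i(\theta)}\{\mathbf 1(v_i\le t)-H_i(t)\}dt.
$$
For every $\theta$, the difference $|Z(\theta)-\sum_iY_i(\theta)|$ is at most
$$
R=\sum_{i=1}^n\Big[\int_{|t|>T}|\mathbf 1(v_i\le t)-F_i(t)|\,dt+\int_{-T}^T|H_i(t)-F_i(t)|\,dt\Big],
$$
which does not involve $\theta$. Since $\mathbb ER\le2n\mathbb E(|v_1|-T)_++2nT\widetilde\alpha_q$, Lemma 1 and Assumption 3 give $R=o_p(\zeta_n)$.

Fix $\theta$. Given $(\mathbf x_i,\mathscr F_{i-q})$, the value $\bar\Delta_i$ is known, $Y_i$ has mean zero, and $|Y_i|\le|\bar\Delta_i|$. By Hoeffding's lemma, $\exp(\pm\lambda Y_i-\lambda^2\bar\Delta_i^2)$ has conditional mean at most one. For each residue $r$ modulo $q$, successive conditioning along that residue class shows that
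$$
W_r=\sum_{\theta\in\mathcal S}\sum_\pm\exp\Big\{\sum_{1\le i\le n,\ i\equiv r}\big(\pm\lambda Y_i(\theta)-\lambda^2\bar\Delta_i(\theta)^2\big)\Big\}
$$
has mean at most $2(n+1)^M$. Each exponent is at most $\ln(1+W_r)$. Summing over $r$ gives, for all $\theta\in\mathcal S$,
$$
|Z(\theta)|\le R+\lambda\sum_{i=1}^n\bar\Delta_i(\theta)^2+\lambda^{-1}\sum_{r=1}^q\ln(1+W_r).
$$

Because $\bar\Delta_i^2\le T^2\min(\Delta_i^2,1)$, Lemma 1 bounds the middle term by $CK(\theta)/T$ with probability tending to one. By Jensen's inequality, the last term has mean $O(q\lambda^{-1}M\ln n)=O(M\sqrt n)$, so it is $o_p(\zeta_n)$. The lemma follows because $K\ge\zeta_n$ on $\mathcal S$. $\square$

**Proof of Theorem 1.** Round each coordinate of $\mathbf w$ down to a multiple of $1/n$, obtaining $\mathbf w^\circ$. Join $\widehat\theta(\mathbf w)$ to $\theta^*(\mathbf w)$, and then to $\theta^*(\mathbf w^\circ)$, by two segments. Assumption 2(i) applies on both, since the second lies in $\theta^*(\mathcal W)$. By Assumption 2(ii), their total length is $O_p(M\sqrt{p/n})$, uniformly in $\mathbf w$.

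By (2), the score has norm at least $\min(\tau,1-\tau)\|\nabla\Delta_i(\theta)\|$. Integrating along the two segments therefore gives
$$
D:=\sup_{\mathbf w\in\mathcal W}\sum_{i=1}^n\big|\Delta_i(\widehat\theta(\mathbf w))-\Delta_i(\theta^*(\mathbf w^\circ))\big|=O_p(M\sqrt{np})=o_p(\zeta_n).
$$
The integrands in (4) and in $Z$ are bounded by one, so $K$ and $Z$ each change by at most $D$ between $\widehat\theta(\mathbf w)$ and $\theta^*(\mathbf w^\circ)$. With Lemma 2, we obtain, uniformly in $\mathbf w$,
$$
\mathrm{KL}(\mathbf w)\ge\zeta_n-D,\qquad |Z(\widehat\theta(\mathbf w))|\le o_p(1)\{\mathrm{KL}(\mathbf w)+D\}+D.
$$
Assumptions 2(ii) and 4 give, again uniformly,
$$
|P_n(\mathbf w)-P_n(\mathbf 0)|\le O(\sqrt{n/p})\{Mp+\sqrt p\,\|\widehat\theta(\mathbf w)\|\}=O_p(M\sqrt{np}). \tag{A.1}
$$

By (5), there is thus $e_n=o_p(1)$ such that $|G_n(\mathbf w)-C_n-\mathrm{KL}(\mathbf w)|\le e_n\mathrm{KL}(\mathbf w)$ for all $\mathbf w$. Hence
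$$
(1-e_n)\mathrm{KL}(\widehat{\mathbf w})\le G_n(\widehat{\mathbf w})-C_n\le G_n(\mathbf w)-C_n\le(1+e_n)\mathrm{KL}(\mathbf w).
$$
Taking the infimum over $\mathbf w$ completes the proof. $\square$

## Appendix B

The counterexample uses three published facts.

**(F1)** The strong mixing coefficient of countably many independent sequences, taken jointly, is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1).

**(F2)** If $X$ is a function of the observations from time $i$ onward, then $\|\mathbb E[X|\mathscr F_{i-k}]-\mathbb EX\|_2\le5\alpha_k^{1/4}\|X\|_4$ (McLeish, 1975, Lemma 2.1).

**(F3)** The Grassmann graph has as vertices the $l$-dimensional subspaces of $\mathbb F_Q^N$, two being adjacent when they meet in dimension $l-1$. It is connected and regular. Its eigenvalues are $Q^{r+1}[l-r][N-l-r]-[r]$ for $0\le r\le\min(l,N-l)$, where $[r]=(Q^r-1)/(Q-1)$ (Brouwer et al., 1989, Theorem 9.3.3).

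Since $[l-r]\le Q^{-r}[l]$, every eigenvalue in (F3) with $r\ge1$ is at most $1/Q$ times the degree.

**Proof of Lemma 3.** *Construction.* Put $g=L^2$ and $Q=2^g$. Identify $V_{L+1}=\mathbb F_Q^{(L+1)g}$ with $\mathbb F_2^d$ as a vector space over $\mathbb F_2$. The hidden state is a flag of $\mathbb F_Q$-subspaces
$$
V_1\subset\dots\subset V_L\subset V_{L+1},\qquad \dim V_j=jg.
$$
At each time $i$, draw an independent level $J_i\in\{1,\dots,L+1\}$ with $P(J_i\ge j)=2^{1-j}$. If $J_i=j$, proceed as follows.

1. If $j\le L$, choose uniformly a space $B$ of dimension $jg+1$ with $V_j\subset B\subset V_{j+1}$. Replace $V_j$ by a uniform hyperplane of $B$.
2. Redraw $V_{j-1},\dots,V_1$ in turn, each uniformly inside the one above it.
3. Draw $\xi_i$ uniformly from $V_1\setminus\{0\}$.

Level $L+1$ resets the whole flag, so these rules define a stationary process on $\mathbb Z$. The rules are invariant under invertible linear maps, so $\xi_i$ is uniform on the nonzero vectors.

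*Part (ii).* With probability at least $1-n2^{1-L}$, none of $J_2,\dots,J_n$ reaches $L$. Then $\xi_1,\dots,\xi_n$ lie in one proper subspace $V_L$, and a nonzero $\mathbb F_2$-linear form vanishes on it.

*Part (i).* A reset during times $1,\dots,k$ makes the sequence from time $k$ onward independent of the sequence up to time $0$. This gives the bound $(1-2^{-L})^k\le\exp(-k2^{-L})$.

For the other bound, let $\mathcal E$ be an event determined by $\{\xi_i\}_{i\le0}$, and let $V_1,\dots,V_L$ now denote the flag at time $0$. We claim that, for $1\le j\le L$,
$$
\mathbb E\big|P(\mathcal E|V_j,\dots,V_{L+1})-P(\mathcal E|V_{j+1},\dots,V_{L+1})\big|\le2Q^{-1/2}. \tag{B.1}
$$
Summing over $j$ gives $\mathbb E|P(\mathcal E|V_1,\dots,V_L)-P(\mathcal E)|\le2LQ^{-1/2}$. Past and future are independent given the flag, so (B.1) implies the required bound.

To prove (B.1), condition on the $\sigma$-field $\mathcal H$ generated by all the $J_i$ and by the paths of the spaces above level $j$ up to time $0$. Given $\mathcal H$, the space $V_j$ is uniform in $V_{j+1}$.

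Let $s\le0$ be the last time with $J_s\ge j$. At that time $V_j$ was drawn as a uniform hyperplane of a space $B$. If $J_s>j$, we arrange this by making the uniform draw in two stages. Given $(\mathcal H,B)$, the observations before $s$ are independent of $V_j$ and of $\xi_s,\dots,\xi_0$.

For $j\ge2$, let $N_j$ count the times in $(s,0]$ with level $j-1$. Each such time adds at most one dimension to the sum of the successive spaces $V_{j-1}$. So $\xi_s,\dots,\xi_0$ span at most $(j-1)g+N_j$ dimensions. The count $N_j$ is $\mathcal H$-measurable, and $P(N_j\ge g)=2^{-g}=1/Q$. For $j=1$ we have $s=0$, so the span is a line, and we set $N_1=0$.

On $\{N_j<g\}$, choose $A$ uniformly among the hyperplanes of $V_j$ that contain $\xi_s,\dots,\xi_0$. Invariance under linear maps has two consequences.

- Given $\mathcal H$, the triple $A\subset V_j\subset B$ is uniform among triples of these dimensions in $V_{j+1}$.
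- Given $\mathcal H$ and the triple, the law of $\xi_s,\dots,\xi_0$ depends on the triple only through $A$. Indeed, it does not involve $B$, and any two choices of $V_j\supset A$ are related by an isomorphism fixing $A$ pointwise.

Thus $P(\mathcal E|\mathcal H,A,V_j,B)=\phi(A,B)$ for a function $\phi$ with values in $[0,1]$, which may depend on $\mathcal H$.

Consider the Markov step that goes from $V_j$ to a uniform pair $(A,B)$ around it, and then to a uniform space strictly between $A$ and $B$. It stays put with probability $1/(Q+1)$, and otherwise moves to a uniform neighbor in the Grassmann graph. By (F3), its eigenvalues on mean-zero functions are at most $2/(Q+1)$. This step is the operator $\phi\mapsto\mathbb E[\phi|V_j]$ composed with its adjoint. Hence, given $\mathcal H$,
$$
\mathrm{var}\{\mathbb E[\phi|V_j]\}\le\frac{2\,\mathrm{var}(\phi)}{Q+1}\le\frac1Q.
$$
Allowing for the event $\{N_j\ge g\}$, we get
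$$
\mathbb E|P(\mathcal E|\mathcal H,V_j)-P(\mathcal E|\mathcal H)|\le Q^{-1/2}+Q^{-1}.
$$
Now take the conditional expectation of the difference given $(V_j,\dots,V_{L+1})$. Since $V_j$ is independent of $\mathcal H$ given $(V_{j+1},\dots,V_{L+1})$, this yields (B.1). $\square$

**Proof of Theorem 2.** Throughout, $n$ is large and $c$ denotes a positive constant that may change from line to line.

*Step 1: The process.* Given $(\mu_i,v_i)$, the vectors $z_i^L$, $L\ge2$, are independent and uniform on the nonzero vectors. Hence $v_i$ is independent of $\mathbf x_i$. It follows that $f_0(\cdot|\mathbf x_i)=f(\cdot,\mu_i)$ and $\kappa_i=0$. The conditional median $\mu_i$ is a coordinate of $\mathbf x_i$, so the true quantile is linear, as BCSW require.

By (F1) and Lemma 3,
$$
\alpha_k\le\sum_{L\ge2}\min\{2L\,2^{-L^2/2},\ \exp(-k2^{-L})\}.
$$
Splitting the sum at $2^L=\sqrt k$ shows that it decays faster than any power of $k$. In particular, the process is ergodic.

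*Step 2: The candidate estimators.* For a model with regressor $x_i$, the negative log-likelihood has, almost everywhere on $[-1,1]$, the derivative
$$
\sum_{i=1}^na'(x_i\theta)\,x_i\{\mathbf 1(y_i\le x_i\theta)-1/2\}.
$$
Here $1\le a'\le5/2$ and $x_i\theta\le1/2$. The terms with $\mu_i=0$ total $O(n/M^2)$. The terms with $\mu_i=1$ share the value $x_i=(1-\delta)/M$, and $P(y_i\le1/2|\mu_i=1)<1/2$. By Hoeffding's inequality, they total at most $-cn/M$, for all models and all $\theta$, outside an event of probability $e^{-cn}$.

Outside that event every criterion is decreasing, so $\widehat\theta(\mathbf w)=\mathbf w$. The same calculation for the expected criterion gives $\theta^*(\mathbf w)=\mathbf w$. This verifies Assumption 2(ii) and hypothesis (8) of BCSW.

*Step 3: The remaining assumptions.* For $\theta\in[-1,1]^M$, both $|\mathbf x_i'\theta|$ and the norm of the vector of regressors (7) are at most one. The scores are therefore uniformly bounded, which gives Assumption 2(i) and Assumption 2 of BCSW. Assumption 1(ii) and the conditions on the penalties are immediate.

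Assumption 1(ii) of BCSW concerns $X=\ln f(y_i,\mathbf x_i'\widehat\theta(\mathbf w))$. It asks for a finite variance, for $\mathbb E[X|\mathscr F_{-r}]\to\mathbb EX$ in $L^2$, and for summability over $k\ge1$ of $\|\mathbb E[X|\mathscr F_{i-k}]-\mathbb E[X|\mathscr F_{i-k-1}]\|_2$. All three follow once we bound $\|X\|_4$ and
$$
\sum_{k\ge1}\|\mathbb E[X|\mathscr F_{i-k}]-\mathbb EX\|_2. \tag{B.2}
$$
The variable $X^0=\ln f(y_i,\mathbf x_i'\mathbf w)$ has uniformly bounded fourth moments, so (F2) bounds its contribution to (B.2). The difference $X-X^0$ is bounded, depends only on times $1,\dots,n$, and vanishes outside an event of probability $e^{-cn}$. Using the trivial bound for $k<i$ and (F2) for $k\ge i$, its contribution is $O(ne^{-cn})$. The assumption therefore holds, with bounds uniform in $n$, $i\le n$ and $\mathbf w$.

For $\mathbf w\in\mathcal W$ we have $|\Delta_i(\mathbf w)|\le2$, so (4) gives
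$$
K(\mathbf w)\asymp\sum_{i=1}^n\Delta_i(\mathbf w)^2. \tag{B.3}
$$
If $\mu_i=1$, the fitted value is at most $1-\delta$, so $|\Delta_i(\mathbf w)|\ge\delta$. At $\mathbf w=(1,\dots,1)'$ the fitted value is $(1-\delta)\mu_i$, so every $|\Delta_i|$ is at most $5\delta/2$. With probability tending to one, therefore,
$$
\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)=\zeta_n\asymp n\delta^2=n^{3/5}. \tag{B.4}
$$
Assumption 3 follows because $M=p=O((\ln n)^5)$.

*Step 4: A spurious signal.* Work on the event of Lemma 3(ii), whose probability is at least $1-2/n$. Choose $u$ as a function of $\{\xi_i^L\}$, and put
$$
s_i=u'z_i^L\in\{0,\dots,d\},\qquad \sigma_i=\mathrm{sgn}(v_i).
$$
If $s_i$ is odd, then $z_i^L\ne\xi_i^L$, so $\sigma_i=1$ almost surely.

Given $\{\xi_i^L\}$, the events $\{\mu_i=0,\ v_i>0,\ u'\widetilde\xi_i^L\text{ odd}\}$ are independent, and each has probability at least $1/8$. So, with probability tending to one, some odd value $s^*$ is taken by $s_i$ at no fewer than $n/(9M)$ indices with $\mu_i=0$.

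Put $\epsilon=M^{-22}$, $h=M^{-3}$ and
$$
\Psi(t)=\sum_{i:\mu_i=0}\sigma_i\,a\{\epsilon(s_i-s^*+t)\}.
$$
In the second difference $\Psi(2h)-2\Psi(h)+\Psi(0)$, the linear part of $a$ cancels. Each index with $s_i=s^*$ contributes $(2^{3/2}-2)(\epsilon h)^{3/2}$. Every other index contributes at most $2\epsilon^{3/2}h^2$ in absolute value, because the second derivative of $\mathrm{sgn}(t)|t|^{3/2}$ is bounded by $2$ on $|t|\ge1/2$. The second difference is thus at least
$$
n\epsilon^{3/2}(cM^{-11/2}-2M^{-6})\ge4nM^{-39}.
$$
Consequently, $|\Psi(t^*)|\ge nM^{-39}$ for some $t^*\in\{0,h,2h\}$.

*Step 5: A weight that fits this signal.* Consider the affine function
$$
z\mapsto\mathrm{sgn}(\Psi(t^*))\,\epsilon(u'z-s^*+t^*).
$$
Its coefficients have absolute sum at most $M\epsilon$. When $\mu_i=0$, the fitted value is $M^{-2}\sum_j(w_{j+}-w_{j-})z_{ij}^L$. We can therefore reproduce the affine function by starting from $(1,\dots,1)'$ and lowering weights by a total of at most $M^3\epsilon<1$. Call the resulting weight $\mathbf w^\dagger$.

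When $\mu_i=1$, its fitted value is a common number in $[1-\delta-M^2\epsilon,1]$. Hence $|\Delta_i(\mathbf w^\dagger)|\le3M^{-20}$ for all $i$.

On the event of Step 2, the criterion $G_n(\mathbf w)$ equals, up to a constant and the penalty,
$$
\Gamma(\mathbf w)=\sum_{i=1}^n\int_0^{\Delta_i(\mathbf w)}\{\mathbf 1(v_i\le t)-1/2\}dt.
$$
Each integral is at most $-\sigma_i\Delta_i/2+|\Delta_i|\mathbf 1(|v_i|\le|\Delta_i|)$. The pairs $(\mu_i,v_i)$ are i.i.d., so $\sum_{i:\mu_i=1}\sigma_i=O_p(\sqrt n)$, and only $O_p(nM^{-20})$ indices have $|v_i|\le3M^{-20}$. It follows that
$$
\Gamma(\mathbf w^\dagger)\le-\tfrac12nM^{-39}+O_p(\sqrt n+nM^{-40}).
$$

By (A.1), the penalty varies by only $O_p(M^{3/2}\sqrt n)$. Since $\widehat{\mathbf w}$ minimizes $G_n$, we have $\Gamma(\widehat{\mathbf w})\le-nM^{-39}/4$ with probability tending to one. But $|\Gamma(\mathbf w)|\le\sum_i|\Delta_i(\mathbf w)|$, so the Cauchy-Schwarz inequality and (B.3) give
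$$
\mathrm{KL}(\widehat{\mathbf w})\ge cnM^{-78}.
$$
By (B.4), the ratio in the theorem is at least $cn^{2/5}M^{-78}$ with probability tending to one, and this bound diverges. $\square$
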